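\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\CTLP}{\textsf{CTL}$_P$}
\newcommand{\SCTL}{\textsf{SCTL}}
\newcommand{\PSCTL}{\textsf{PSCTL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\upd}{\mathrm{upd}}
\newcommand{\cs}[1]{\mathsf{#1}}
\newcommand{\EXP}{\textup{EXPTIME}}
\newcommand{\NEXP}{\textup{NEXPTIME}}

\begin{document}

\title{Sound and Complete Finite Proofs for Polyadic CTL on Pushdown Models
with Synchronous Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Proofs for Polyadic CTL on Pushdown Models}
\institute{}
\maketitle

\begin{abstract}
Jiang, Liu, Dowek and Ji extended computation tree logic with predicates that
relate several states, and gave a calculus that is sound and complete for each
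finite Kripke model. We extend their theorem to the infinite models generated by
pushdown systems. The predicates may have any arity, provided that they are
synchronous: a finite automaton recognizes them by reading the stacks in parallel
from the bottom. Proofs in our calculus are finite and can be checked in
polynomial time. For each fixed modal depth $d\geq1$, a closed formula or its
negation has a proof of $(2d-1)$-fold exponential size, and validity in a given
model is $(2d-1)$-EXPTIME-complete. Each further level of nesting therefore costs
exactly two exponentials in time. Soundness and completeness also hold with
polyadic fairness constraints, for which we give no size bound.
\end{abstract}

\section{Introduction}

A model checker that justifies its answer by a formal proof does not have to be
trusted, since the proof can be checked separately. With this aim, Jiang, Liu,
Dowek and Ji \cite{JLDJ} introduced the logic \CTLP{}, whose modalities bind state
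variables and whose predicates may relate several states. Their main theorem says
that, for a \emph{finite} Kripke model, a closed formula is provable in their
calculus \SCTL{} exactly when it holds in the model.

That theorem depends on finiteness. An \SCTL{} proof represents an infinite path
by a path that returns to an earlier state, whereas a recursive program can run
forever without repeating a state. The later calculus of Schuppe and Gurov
\cite{SG} is also designed for finite models. Calculi for arbitrary infinite
models exist \cite{BS,PK}, but their side conditions are undecidable in general.
For pushdown systems, Dowek and Jiang \cite{DJ} treat reachability
proof-theoretically, and model checking with \emph{unary} regular predicates is
well understood \cite{BEM,Wal00,EKS}. Polyadic predicates bring a further
difficulty. The condition imposed along a path may now depend on states bound by
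enclosing modalities, and one finite proof must cover infinitely many values of
these parameters.

Our first contribution is a calculus \PSCTL{} that is sound and complete for all
of \CTLP{} on pushdown models with synchronous predicates
(Theorem~\ref{thm:main}). Such predicates include equality, the prefix order on
stacks and the comparison of stack heights. Proofs are checkable in polynomial
time. Finite models with arbitrary predicates are the case of an empty stack
alphabet.

Our second contribution is the exact cost of this generality. For fixed modal depth
$d\geq1$, a proof of a closed formula or of its negation can be built in
$(2d-1)$-fold exponential time (Theorem~\ref{thm:size}). Validity is
$(2d-1)$-\EXP-complete, already for predicates of arity at most two
(Theorem~\ref{thm:hard}). In comparison, ordinary \textsf{CTL} on pushdown systems
is in \EXP{} at every depth \cite{Wal00}. It follows that no proof system with
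polynomial-time checking can save one exponential in proof size, unless
$(2d-1)$-\EXP{} equals $(2d-2)$-\NEXP.

Our third contribution concerns fairness, whose integration into the logic and the
calculus is left as future work in \cite{JLDJ}. Two more rules give soundness and
completeness on the same class of models, with constraints that may be polyadic
and nested (Theorem~\ref{thm:fair}).

Section~\ref{sec:logic} defines the models and the logic, and
Section~\ref{sec:calculus} the calculus. Section~\ref{sec:search} treats proof
search and related techniques, and Section~\ref{sec:fair} fairness.
Section~\ref{sec:lower} states the lower bounds and shows that two natural
enlargements of the class of models have no sound and complete proof system.
Appendix~\ref{app:sc} proves soundness and completeness, and
Appendix~\ref{app:hard} proves hardness.

\section{\CTLP{} on pushdown models}\label{sec:logic}

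A \emph{pushdown system} has a finite non-empty set $Q$ of control states, a finite
stack alphabet $\Gamma$, and a set $\Delta$ of \emph{instructions} $(q,g,q',op)$.
Here $q,q'\in Q$, $g\in\Gamma\cup\{\varepsilon\}$, and $op$ is $\cs{stay}$,
$\cs{push}_\gamma$ with $\gamma\in\Gamma$, or, if $g\neq\varepsilon$, $\cs{pop}$.
We require at least one instruction for each pair $(q,g)$.

The set of states is $S=Q\times\Gamma^*$. Stacks are written from bottom to top,
and the \emph{height} of $s=(q,w)$ is $|s|=|w|$. An instruction
$\delta=(q,g,q',op)$ applies to $s=(q,w)$ if $g$ is the last letter of $w$, or if
$g=w=\varepsilon$. Its result $\delta(s)$ has control state $q'$ and the stack
obtained from $w$ by $op$. We then write $s\to\delta(s)$. The set $\cs{Next}(s)$
of successors of $s$ is finite and non-empty.

Let $V$ be a finite set of variables and $\rho:V\to S$ a valuation. Its height
$h(\rho)$ is the greatest height of its values, or $0$ if $V=\emptyset$. Write each
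value $(q,w)$ as the word $qw$, put these words on parallel tracks aligned on the
left, and pad them with a blank $\Box$. The resulting sequence of columns
$c_0\cdots c_{h(\rho)}$ is the \emph{code} of $\rho$. A set of valuations, or of
tuples, is \emph{synchronous} if its codes form a regular language. Such relations
are also called automatic.

An \emph{assertion} over $V$ is a deterministic finite automaton (DFA) on columns,
given by its full transition table. We identify it with the set of valuations whose
codes it accepts. For a set $A$ of valuations of $V,x$, where $x\notin V$, we put
$A_\rho=\{s\mid\rho[x\mapsto s]\in A\}$.

\begin{definition}[Pushdown model]
A pushdown model $\M$ is a pushdown system together with finitely many synchronous
relations on $S$, each given by a DFA.
\end{definition}

When $\Gamma=\emptyset$, every relation is synchronous and we obtain the finite
Kripke models. A term $t$ is a variable or a state, and $\rho(s)=s$ for a state
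$s$. With $\K\in\{E,A\}$, formulae are given by
\begin{align*}
\phi::={}&\top\mid\bot\mid P(t_1,\dots,t_k)\mid\neg P(t_1,\dots,t_k)
 \mid\phi\wedge\phi\mid\phi\vee\phi\\
 &\mid\K X_x(\phi)(t)\mid\K U_x(\phi_1,\phi_2)(t)\mid\K R_x(\phi_1,\phi_2)(t).
\end{align*}
The first four forms are \emph{literals}. A modality binds $x$ in its formula
arguments, and bound variables are renamed so as to be fresh. The \emph{depth} of a
formula is the maximal nesting of its modalities. We abbreviate
$\K U_x(\top,\phi)$ as $\K F_x(\phi)$ and $\K R_x(\bot,\phi)$ as $\K G_x(\phi)$.
Up to renaming of bound variables, every formula of \cite{JLDJ} is then available.

\begin{definition}[Validity]
For $W\subseteq S$, let $\pre_E(W)$ and $\pre_A(W)$ be the sets of states with
some, respectively all, successors in $W$. For $V$ containing the free variables of
$\phi$, we define the set $\sem\phi$ of valuations of $V$ that satisfy $\phi$.
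Literals and connectives have their usual meaning, and $\rho$ satisfies
\begin{itemize}
\item $\K X_x(\phi)(t)$ if $\rho(t)\in\pre_\K(\sem\phi_\rho)$;
\item $\K U_x(\phi_1,\phi_2)(t)$ if
$\rho(t)\in\mu_\K(\sem{\phi_1}_\rho,\sem{\phi_2}_\rho)$, where $\mu_\K(Y,Z)$ is
the least $W$ with $W=Z\cup(Y\cap\pre_\K(W))$;
\item $\K R_x(\phi_1,\phi_2)(t)$ if
$\rho(t)\in\nu_\K(\sem{\phi_1}_\rho,\sem{\phi_2}_\rho)$, where $\nu_\K(Y,Z)$ is
the greatest $W$ with $W=Z\cap(Y\cup\pre_\K(W))$.
\end{itemize}
A closed formula is valid in $\M$, written $\M\models\phi$, if the empty valuation
satisfies it.
\end{definition}

These are the standard fixed-point forms of the path semantics. If $\overline\K$
denotes the other quantifier, then
\begin{equation}\label{eq:dual}
S\setminus\nu_\K(Y,Z)=\mu_{\overline\K}(S\setminus Y,S\setminus Z).
\end{equation}
So every formula $\phi$ has a negation $\neg\phi$ of the same depth, obtained by
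dualizing. We write $\phi\Rightarrow\psi$ for $\neg\phi\vee\psi$.

\begin{example}
Consider a recursive program that may be refused further memory at any moment. It
should always be able to reach a clean state within the stack space that it
currently holds. This is expressed by
\[
AG_x\bigl(EU_y(|y|\leq|x|,\ \mathit{Clean}(y))(x)\bigr)(s_0).
\]
The relation $|y|\leq|x|$ is synchronous. It constrains the intermediate states of
the recovery, which may pop frames and push different ones, and it depends on a
parameter $x$ with infinitely many possible values.
\end{example}

\section{\PSCTL}\label{sec:calculus}

In a system that only pushes, $EG_x(\top)(s)$ is valid but has no proof by the
rules of \SCTL{}, because no state repeats. We therefore reason about sets, as in
\cite{BS,PK}. A \emph{sequent} has the form $L\vdash_V\phi$, where $L$ is an
assertion over $V$, and it claims that $L\subseteq\sem\phi$. For the co-inductive
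modalities $\K R$, the list of visited states kept by \SCTL{} is replaced by a
synchronous invariant.

An invariant does not suffice for the inductive modalities $\K U$. Unfolding them
does not suffice either, because one sequent covers infinitely many states and
their distance to the goal may be unbounded. We instead attach a bounded amount of
fuel to each stack position and charge every step to the top position.

Fix $m\geq1$. A \emph{fuel word} for $s$ is a word $r\in\{0,\dots,m\}^{|s|+1}$,
indexed from $0$. Let $h\geq0$, let $s\to s'$, and let $r=u\cdot j$ have last
letter $j\geq1$. Define
\[
\upd_h(s,s',r)=
\begin{cases}
u&\text{if }|s'|<|s|,\\
u\cdot(j-1)&\text{if }|s'|=|s|,\\
u\cdot(j-1)\cdot m&\text{if }|s'|>|s|\text{ and }|s|<h,\\
u\cdot(j-1)\cdot(j-1)&\text{if }|s'|>|s|\text{ and }|s|\geq h.
\end{cases}
\]
The number $h$ will be the height of the parameters. Up to that height, a new
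position receives full fuel. This allows one bound $m$ to serve all values of the
parameters.

A \emph{fuel assertion} $I$ over $V,x$ consists of a bound $m$ and a DFA that reads
the code of $\rho[x\mapsto s]$ with a fuel word for $s$ on an extra track. It
denotes a set of triples $(\rho,s,r)$. Supplying $m$ on the extra track gives an
assertion $\full(I)$, with the same states, such that
\[
\full(I)_\rho=\{s\mid(\rho,s,m^{|s|+1})\in I\}.
\]

\begin{definition}[Certificate]\label{def:cert}
Let $A,B$ be assertions over $V,x$. A fuel assertion $I$ is a
\emph{$\K$-certificate for $(A,B)$} if every $(\rho,s,r)\in I$ with
$s\notin B_\rho$ satisfies the following conditions:
\begin{itemize}
\item $s\in A_\rho$, and the last letter of $r$ is positive;
\item $(\rho,s',\upd_{h(\rho)}(s,s',r))\in I$ for some $s'\in\cs{Next}(s)$ if
$\K=E$, and for every $s'\in\cs{Next}(s)$ if $\K$ is the universal quantifier.
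\end{itemize}
\end{definition}

Figure~\ref{fig:rules} gives the rules. For closed $\phi$, we write $\vdash\phi$
for $L\vdash_\emptyset\phi$, where $L$ accepts the empty valuation.

\begin{figure}[t]
\centering\small
\begin{tabular}{|lcl|}
\hline
&&\\[-1ex]
literal&$\dfrac{}{L\vdash_V\alpha}$&$\alpha$ a literal, $L\subseteq\sem\alpha$\\[3ex]
$\wedge$&$\dfrac{L\vdash_V\phi_1\qquad L\vdash_V\phi_2}
 {L\vdash_V\phi_1\wedge\phi_2}$&\\[3ex]
$\vee$&$\dfrac{L_1\vdash_V\phi_1\qquad L_2\vdash_V\phi_2}
 {L\vdash_V\phi_1\vee\phi_2}$&$L\subseteq L_1\cup L_2$\\[3ex]
next&$\dfrac{A\vdash_{V,x}\phi}{L\vdash_V\K X_x(\phi)(t)}$&
 $\rho(t)\in\pre_\K(A_\rho)$ for all $\rho\in L$\\[3ex]
merge&\quad$\dfrac{A\vdash_{V,x}\phi_1\qquad B\vdash_{V,x}\phi_2}
 {L\vdash_V\K R_x(\phi_1,\phi_2)(t)}$\quad{}&
 \begin{tabular}{@{}l}
 $\rho(t)\in B_\rho$ for all $\rho\in L$\\
 $B_\rho\subseteq A_\rho\cup\pre_\K(B_\rho)$ for all $\rho$
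 \end{tabular}\\[3ex]
fuel&$\dfrac{A\vdash_{V,x}\phi_1\qquad B\vdash_{V,x}\phi_2}
 {L\vdash_V\K U_x(\phi_1,\phi_2)(t)}$&
 \begin{tabular}{@{}l}
 $\rho(t)\in\full(I)_\rho$ for all $\rho\in L$\\
 $I$ a $\K$-certificate for $(A,B)$
 \end{tabular}\\[3ex]
\hline
\end{tabular}
\caption{The rules of \PSCTL$(\M)$. In the last three, $x\notin V$.}
\label{fig:rules}
\end{figure}

\begin{example}
Let $\Gamma=\{a\}$. In control state $\cs{up}$, the system pushes $a$ or switches
to $\cs{down}$. In $\cs{down}$, it pops, and it idles once the stack is empty. Let
$D$ be the set of states with control $\cs{down}$, and $Z$ the set of states of
height $0$. Consider
\[
AG_x\bigl(\neg D(x)\vee AF_y(Z(y))(x)\bigr)((\cs{up},\varepsilon)).
\]
Apply merge with all states as the invariant, and split according to $D$ by the
rule $\vee$. For the $AF$ formula, take $m=1$ and the certificate consisting of all
triples $(\rho,(\cs{down},a^k),1^{k+1})$. The remaining sequents are instances of
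the literal rule.
\end{example}

\paragraph{Checking proofs.}
From an assertion $A$ over $V,x$, one computes in polynomial time DFAs for
\begin{equation}\label{eq:ops}
\{\rho\mid\rho(t)\in A_\rho\}
\quad\text{and}\quad
\{\rho[x\mapsto s]\mid\delta\text{ applies to }s,\ \delta(s)\in A_\rho\}.
\end{equation}
For the first, copy the track of $t$ if $t$ is a variable. If $t$ is a state,
supply its letters from a position counter, and account for any unread letters in
the acceptance condition. Literals are handled in the same way, ignoring columns
that are blank on all their arguments. For the second, $\delta$ affects only
columns $0$, $|s|$ and $|s|+1$, so it suffices to run $A$ one column behind the
input. This also works for a fuel assertion and the update $\upd_{h(\rho)}$,
because column $|s|+1$, or its absence, reveals whether $|s|<h(\rho)$.

Applicability of $\delta$, positivity of the last fuel letter and correctness of
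codes are also recognized by DFAs of polynomial size. Each side condition thus says
that an explicit Boolean combination of $O(|\Delta|)$ DFAs is empty, and these DFAs
are computable in polynomial time from the rule instance and $\M$. A written proof
includes its assertions, its certificates and, for each side condition, the
reachable part of the product of these DFAs. \emph{All of this counts towards its
size.} The checker verifies that the listed part contains the initial state, is
closed under transitions, and has no state satisfying the Boolean combination. This
takes time polynomial in the sizes of the proof and of $\M$.

\begin{theorem}[Soundness and completeness]\label{thm:main}
Let $\M$ be a pushdown model with synchronous predicates and let $\phi$ be a closed
formula. Then $\M\models\phi$ if and only if $\vdash\phi$ has a finite proof in
\PSCTL$(\M)$.
\end{theorem}
\begin{proof}
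This follows from Theorems~\ref{thm:sound} and~\ref{thm:complete} in
Appendix~\ref{app:sc}. The main step is Proposition~\ref{prop:key}, which builds
one certificate that is exact for all values of the parameters.\qed
\end{proof}

\begin{remark}
The theorem of \cite{JLDJ} is recovered from the case $\Gamma=\emptyset$. For
$\phi$ in the grammar of that paper and $\rho\in L$, a proof of $L\vdash_V\phi$
unfolds inductively into an \SCTL{} proof of the instance of $\phi$ under $\rho$.
At a merge rule, follow the invariant until the release condition holds or a state
repeats. At a fuel rule, follow the certificate, which stops by
Proposition~\ref{prop:fuel}.
\end{remark}

\section{Proof search}\label{sec:search}

\subsection{Construction and size of proofs}

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The classes $k$-\EXP{} and
$k$-\NEXP{} are deterministic and nondeterministic time $\exp_k(n^{O(1)})$.

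\begin{theorem}[Size of proofs]\label{thm:size}
Fix $d\geq1$. Given a pushdown model $\M$ and a closed formula $\phi$ of depth at
most $d$, of total size $n$, one can compute a \PSCTL{} proof of $\vdash\phi$ or of
$\vdash\neg\phi$ in time $\exp_{2d-1}(n^{O(1)})$.
\end{theorem}
\begin{proof}
The algorithm is the construction in the proof of Theorem~\ref{thm:complete}. Call
a quantity \emph{$k$-bounded} if it is at most $\exp_k(n^{O(1)})$. For $k\geq1$,
this property is preserved by raising to a power $n^{O(1)}$.

We claim that the automata built for a subformula of depth $e$ have
$(2e+1)$-bounded size. For $e=0$, they are products of at most $n$ automata of
polynomial size. Consider a modality whose arguments have $(2e-1)$-bounded automata.
The number $m$ of Proposition~\ref{prop:key} is then $(2e-1)$-bounded, so the
certificate is $(2e+1)$-bounded. The remaining steps are complementation, the
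operations \eqref{eq:ops}, and products of $O(n)$ automata. This proves the claim.

Every subformula of $\phi$ lying under a modality has depth at most $d-1$, so its
automata are $(2d-1)$-bounded. For an outermost modality we have $V=\emptyset$.
Proposition~\ref{prop:key} then gives only $O(m)$ states, and $m$ is
$(2d-1)$-bounded. We have now evaluated $\phi$, and we build the proof of whichever
of $\phi$ and $\neg\phi$ is valid. It has at most $n$ rule instances, and each of
its product automata has $O(n)$ factors. So it is $(2d-1)$-bounded. All steps take
time polynomial in these bounds.\qed
\end{proof}

\subsection{Relations with other techniques}

\paragraph{Pushdown model checking.}
For one fixed valuation of the parameters, regularity of the sets defined by our
modalities follows from \cite{BEM,EKS}, and regular strategies exist \cite{CH}. Our
tables use Walukiewicz's idea of summarizing a computation by the control states to
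which it may return \cite{Wal01}. What is needed in addition is a single automaton
that reads the parameters as well.

\paragraph{Logics on trees and automatic structures.}
Monadic second-order logic is decidable on pushdown graphs \cite{MS}, which gives
decidability for predicates definable in that logic. Synchronous predicates go
further: equality of heights already makes the monadic theory of the binary tree
undecidable. Decidability returns if sets are restricted to chains (see \cite{STW}
for both facts), but the stacks along a run need not form a chain. The synchronous
reachability relation of a pushdown system handles $EF$ and recurrent reachability
\cite{TL}. It does not by itself handle conditions on intermediate states that
depend on parameters.

\paragraph{Certificates for liveness.}
Lin and R\"ummer \cite{LR} use automata as progress certificates for parameterized
systems. Counters stored on the stack are used to turn pushdown parity games into
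safety games by Hague, Meyer, Muskalla and Zimmermann \cite{HMMZ}, following
Fridman and Zimmermann \cite{FZ}. Fuel is a variant of that idea, with a refill rule
governed by the parameters.

\section{\PSCTL{} with fairness constraints}\label{sec:fair}

We add formulae $E_CG_x(\phi)(t)$ and $A_CF_x(\phi)(t)$, where
$C=(\psi_1,\dots,\psi_k)$ is a non-empty list of formulae of the extended language.
The variable $x$ is bound in $\phi$ and in each $\psi_j$, and other variables may
be free in them. A path is \emph{fair} under $\rho$ if it visits each
$\sem{\psi_j}_\rho$ infinitely often. The first formula says that some fair path
from $\rho(t)$ stays in $\sem\phi_\rho$. The second says that every fair path from
$\rho(t)$ meets $\sem\phi_\rho$. They are dual, with the same $C$. The other fair
modalities of \cite{JLDJ} are defined there from these two.

The rule for $E_CG$ is
\[
\frac{A\vdash_{V,x}\phi\qquad B^1\vdash_{V,x}\psi_1\quad\cdots\quad
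B^k\vdash_{V,x}\psi_k}{L\vdash_V E_CG_x(\phi)(t)}.
\]
It requires $\rho(t)\in A_\rho$ for all $\rho\in L$. It also requires, for each
$j$, an $E$-certificate $I^j$ for $(A,B^j)$ such that
$B^j_\rho\subseteq A_\rho\subseteq\pre_E(\full(I^j)_\rho)$ for all $\rho$.

The rule for $A_CF$ follows the idea of transition invariants \cite{PR}. A
\emph{clique} of a binary relation is an infinite sequence $s_0,s_1,\dots$,
possibly with repetitions, such that $s_a$ is related to $s_b$ whenever $a<b$. The
rule is
\[
\frac{B\vdash_{V,x}\phi\qquad D^1\vdash_{V,x}\neg\psi_1\quad\cdots\quad
D^k\vdash_{V,x}\neg\psi_k}{L\vdash_V A_CF_x(\phi)(t)}.
\]
It uses an assertion $H$ over $V,x$ and assertions $T^0,\dots,T^k$ over $V,x,y$,
the latter viewed as binary relations $T^j_\rho$. Write $s\leadsto s'$ if
$s\in H_\rho$ and $s\to s'$. We require $\rho(t)\in H_\rho\cup B_\rho$ for all
$\rho\in L$, and the following for all $\rho$:
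\begin{enumerate}
\item[(F1)] $H_\rho\subseteq\pre_A(H_\rho\cup B_\rho)$.
\item[(F2)] If $s\leadsto s'$, then $(s,s')\in T^0_\rho$. If $(s,s')\in T^j_\rho$
and $s'\leadsto s''$, then $(s,s'')\in T^j_\rho$. If $(s,s')\in T^{j-1}_\rho$ and
$s'\notin D^j_\rho$, then $(s,s')\in T^j_\rho$.
\item[(F3)] $T^k_\rho$ has no clique.
\end{enumerate}

We use the following result \cite[Theorem~2.2]{BGLZ}. From a nondeterministic
automaton for a synchronous relation $R(y,z,\bar p)$, one can construct in
logarithmic space a nondeterministic automaton for the set of $\bar p$ such that
$R(\cdot,\cdot,\bar p)$ has a clique of pairwise distinct elements. A clique with a
repetition exists exactly when $R(s,s,\bar p)$ holds for some $s$. So the
construction extends to our cliques in polynomial time, and (F3) can be checked in
polynomial time. The other conditions are checked as in Section~\ref{sec:calculus}.

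\begin{proposition}\label{prop:fair}
Given assertions $H,D^1,\dots,D^k$, the least relations $T^j$ satisfying (F2) are
effectively synchronous. For these relations, $T^k_\rho$ has a clique starting at
$s$ if and only if some infinite path from $s$ stays in $H_\rho$ and is outside each
$D^j_\rho$ infinitely often. The set of all such $\rho[x\mapsto s]$ is effectively
synchronous.
\end{proposition}
\begin{proof}
A pair $(s,s')$ belongs to the least $T^j_\rho$ exactly when there is a path
$s=u_0\leadsto\dots\leadsto u_l=s'$, with $l\geq1$, and there are indices
$1\leq i_1\leq\dots\leq i_j\leq l$ with $u_{i_a}\notin D^a_\rho$. Add $H$, the
$D^a$ and equality to the model as predicates. Leaving the arguments from $V$
implicit, put
\begin{align*}
\theta_{j+1}(z)&=EU_v(H(v),\ v=y)(z),\\
\theta_a(z)&=EU_v(H(v),\ \neg D^a(v)\wedge\theta_{a+1}(v))(z)\qquad(1\leq a\leq j).
\end{align*}
Then $H(x)\wedge EX_z(\theta_1(z))(x)$ defines $T^j$. This formula has no fairness
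constraints, so $T^j$ is effectively synchronous by Theorem~\ref{thm:complete}.

Given a clique, concatenate the paths between its consecutive elements to obtain
the required infinite path. Conversely, cut such a path into non-empty segments,
each of which visits, after its first state, the complements of
$D^1_\rho,\dots,D^k_\rho$ in this order. The cut points form a clique. Finally, a
clique starts at $s$ exactly when the relation
$T^k_\rho(s,y)\wedge T^k_\rho(y,z)$ between $y$ and $z$ has a clique. The cited
result, with parameters $\rho$ and $s$, gives the last claim.\qed
\end{proof}

\begin{theorem}[Fairness]\label{thm:fair}
On pushdown models with synchronous predicates, \PSCTL{} with these two rules is
sound and complete for closed formulae with fairness constraints. Validity of such
formulae is decidable.
\end{theorem}
\begin{proof}
We add two cases to each of the inductions in Theorems~\ref{thm:sound}
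and~\ref{thm:complete}. Literals count as size one, so $\psi$ and $\neg\psi$ have
the same size.

\emph{Soundness.} In the rule for $E_CG$, Proposition~\ref{prop:certsound} gives,
from any state of $A_\rho$ and for any $j$, a non-empty path inside $A_\rho$ that
ends in $B^j_\rho$. Concatenating such paths while cycling through $j$ gives a fair
path inside $\sem\phi_\rho$. In the rule for $A_CF$, suppose that $\rho\in L$ and
that a fair path from $\rho(t)$ avoids $\sem\phi_\rho$. It avoids $B_\rho$, so it
stays in $H_\rho$ by (F1). Being fair, it is outside each $D^j_\rho$ infinitely
often. Proposition~\ref{prop:fair} gives a clique in the least solution of (F2),
hence in $T^k_\rho$. This contradicts (F3).

\emph{Completeness.} Let $D^j=\sem{\neg\psi_j}$. For $E_CG$, let $A_\rho$ be the set
of states that have a fair path inside $\sem\phi_\rho$. Then $A$ is effectively
synchronous by Proposition~\ref{prop:fair}. Take $B^j=A\cap\sem{\psi_j}$, and take
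$I^j$ from Proposition~\ref{prop:key}. Every state on a witnessing fair path lies in
$A_\rho$, so the side conditions hold.

For $A_CF$, let $W_\rho$ be the set of states that have no fair path avoiding
$\sem\phi_\rho$. Again $W$ is effectively synchronous. Take $B=\sem\phi$ and
$H=W\setminus B$, so that $H\cup B=W$, and take the least $T^j$. If a successor of
$s\notin B_\rho$ has a fair path avoiding $B_\rho$, then so does $s$. This gives
(F1). A clique would give a fair path inside $H_\rho$, contrary to the definition of
$W$. This gives (F3).

In both cases, substituting $t$ by \eqref{eq:ops} yields an assertion for the truth
set of the formula. This completes the induction and gives decidability.\qed
\end{proof}

\section{Lower bounds and limits}\label{sec:lower}

Let $\mathrm{Val}_d$ be the set of pairs $(\M,\phi)$ such that $\M$ is a pushdown
model, $\phi$ is a closed formula of depth at most $d$ without fairness constraints,
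and $\M\models\phi$.

\begin{theorem}[Exact complexity]\label{thm:hard}
For every $d\geq1$, the problem $\mathrm{Val}_d$ is $(2d-1)$-\EXP-complete under
polynomial-time reductions. Hardness holds with predicates of arity at most two.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:size}. Hardness is proved in
Appendix~\ref{app:hard}. The main step shows that, if a formula can inspect the
letter at distance $\ell$ below the top of a stack, then one more modality allows
inspection at distance $\ell\cdot2^{2^\ell+1}$.\qed
\end{proof}

\begin{corollary}
Consider any sound and complete proof system for $\mathrm{Val}_d$ whose proofs are
checkable in time polynomial in the proof and the input. If all valid inputs of size
$n$ have proofs of size $\exp_{2d-2}(n^{O(1)})$, then $(2d-1)$-\EXP{} equals
$(2d-2)$-\NEXP. For $d\geq2$, it is impossible that they all have proofs of size
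$\exp_{2d-3}(n^{O(1)})$.
\end{corollary}
\begin{proof}
Proofs of size $\exp_k(n^{O(1)})$ put $\mathrm{Val}_d$, and hence all of
$(2d-1)$-\EXP, in $k$-\NEXP. The latter class is contained in $(k+1)$-\EXP. For
$k=2d-2$ this gives the stated equality. For $k=2d-3$ it contradicts the time
hierarchy theorem.\qed
\end{proof}

We next consider two ways of enlarging the class of models. In a pushdown system
\emph{of order two}, the store is a non-empty sequence of stacks. Instructions act
on the last stack, and may also duplicate it or, if it is not the only one, remove
it.

\begin{proposition}
For each of the following classes, the pairs $(\M,\phi)$ with $\M\models\phi$ are
not recursively enumerable. So neither class has a sound and complete system with
decidable finite proofs.
\begin{enumerate}
\item Pushdown models with the additional predicate ``the stack of $x$ is a suffix
of the stack of $y$''.
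\item Systems of order two with predicates for the control state, for equality of
top letters, and for equality of the numbers of stacks.
\end{enumerate}
\end{proposition}
\begin{proof}
Formulae are closed under negation, so it suffices to prove undecidability.

1. Take one control state and allow all pushes and pops. Then $EF$ and $AG$ are
quantifiers over $\Gamma^*$. The prefix order is synchronous, and a factor of a word
is a suffix of one of its prefixes. So we can express the first-order theory of the
factor order on words, which is undecidable for a suitable finite alphabet
\cite{Kuske}.

2. Take a two-counter machine whose counters start at zero. For $i=1,2$, let the
system generate, from a state $s_i$ with store $[\$]$, the stores
\[
[\$]\,[a^{n_1}\delta_1]\cdots[a^{n_k}\delta_k].
\]
Here $\delta_1\cdots\delta_k$ ranges over the transition sequences from the initial
to the halting location that are executable as far as counter $i$ is concerned, and
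$n_j$ is the value of that counter after $\delta_j$. Each round duplicates the last
stack, pops its label, tests and updates the counter, and pushes the new label. At
the halting location, the system enters a control state $\cs{done}$. There it removes
stacks one at a time and idles on $[\$]$. Blocked computations idle outside
$\cs{done}$. Let $\mathit{Eq}$ compare numbers of stacks and $\mathit{Top}$ compare
top letters. The formula
\begin{multline*}
EF_x\Bigl(\cs{done}(x)\wedge EF_y\bigl(\cs{done}(y)\wedge\mathit{Eq}(x,y)\wedge{}\\
AG_u(AG_v(\mathit{Eq}(u,v)\Rightarrow\mathit{Top}(u,v))(y))(x)\bigr)(s_2)\Bigr)(s_1)
\end{multline*}
says that one such sequence is executable for both counters, that is, that the
machine halts.\qed
\end{proof}

A related undecidability result, for tree iterations with cloning and an equal-level
predicate, is proved in \cite{STW}.

\section{Conclusion and future work}

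Validity of polyadic \textsf{CTL} coincides with finite provability on all pushdown
models with synchronous predicates, with or without fairness. Without fairness,
validity at depth $d\geq1$ is $(2d-1)$-\EXP-complete, and proofs can be constructed
within the corresponding time bound.

We have not determined the exact complexity with fairness. For the size of proofs in
arbitrary systems, our unconditional lower bound is weaker than the conditional one
by one exponential. The calculus has not been implemented. Its rules accept any
assertions that meet the side conditions, so a prover could search for small ones
instead of computing exact truth sets.

\begin{thebibliography}{99}

\bibitem{BGLZ} Bergstr\"a\ss er, P., Ganardi, M., Lin, A.W., Zetzsche, G.: Ramsey
quantifiers over automatic structures: complexity and applications to verification.
In: LICS (2022). arXiv:2205.09015

\bibitem{BEM} Bouajjani, A., Esparza, J., Maler, O.: Reachability analysis of
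pushdown automata: application to model-checking. In: CONCUR (1997)

\bibitem{BS} Bradfield, J., Stirling, C.: Local model checking for infinite state
spaces. Theor. Comput. Sci. 96 (1992)

\bibitem{CH} Carayol, A., Hague, M.: Regular strategies in pushdown reachability
games. In: Reachability Problems (2014)

\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28
(1981)

\bibitem{DJ} Dowek, G., Jiang, Y.: Cut-elimination and the decidability of
reachability in alternating pushdown systems. Preprint (2014)

\bibitem{EKS} Esparza, J., Ku\v{c}era, A., Schwoon, S.: Model checking LTL with
regular valuations for pushdown systems. Inf. Comput. 186 (2003)

\bibitem{FZ} Fridman, W., Zimmermann, M.: Playing pushdown parity games in a hurry.
In: GandALF (2012)

\bibitem{HMMZ} Hague, M., Meyer, R., Muskalla, S., Zimmermann, M.: Parity to safety
in polynomial time for pushdown and collapsible pushdown systems. In: MFCS (2018)

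\bibitem{JLDJ} Jiang, Y., Liu, J., Dowek, G., Ji, K.: SCTL: towards combining model
checking and proof checking. arXiv:1606.08668 (2016)

\bibitem{Kuske} Kuske, D.: Theories of orders on the set of words. RAIRO Theor.
Inform. Appl. 40(1), 53--74 (2006)

\bibitem{Leiss} Leiss, E.: Succinct representation of regular languages by Boolean
automata. Theor. Comput. Sci. 13 (1981)

\bibitem{LR} Lin, A.W., R\"ummer, P.: Liveness of randomised parameterised systems
under arbitrary schedulers. In: CAV (2016). arXiv:1606.01451

\bibitem{MS} Muller, D.E., Schupp, P.E.: The theory of ends, pushdown automata, and
second-order logic. Theor. Comput. Sci. 37 (1985)

\bibitem{PK} Pnueli, A., Kesten, Y.: A deductive proof system for CTL*. In: CONCUR
(2002)

\bibitem{PR} Podelski, A., Rybalchenko, A.: Transition invariants. In: LICS (2004)

\bibitem{SG} Schuppe, G.F., Gurov, D.: Soundness and completeness of a
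model-checking proof system for CTL. arXiv:2309.05389 (2023)

\bibitem{STW} Spelten, A., Thomas, W., Winter, S.: Trees over infinite structures
and path logics with synchronization. EPTCS 73, 20--34 (2011)

\bibitem{Sto} Stockmeyer, L.J.: The complexity of decision problems in automata
theory and logic. Ph.D. thesis, MIT (1974)

\bibitem{TL} To, A.W., Libkin, L.: Recurrent reachability analysis in regular model
checking. In: LPAR (2008)

\bibitem{Wal00} Walukiewicz, I.: Model checking CTL properties of pushdown systems.
In: FSTTCS (2000)

\bibitem{Wal01} Walukiewicz, I.: Pushdown processes: games and model-checking. Inf.
Comput. 164 (2001)

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of soundness and completeness of \PSCTL}\label{app:sc}

Propositions~\ref{prop:fuel} and~\ref{prop:certsound} serve the soundness proof, and
Proposition~\ref{prop:key} serves the completeness proof.

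\begin{proposition}[Fuel runs out]\label{prop:fuel}
Fix $h$ and $m$. There is no infinite sequence of states with fuel words
$(s_k,r^k)$ such that, for all $k$, we have $s_k\to s_{k+1}$, the last letter of
$r^k$ is positive, and $r^{k+1}=\upd_h(s_k,s_{k+1},r^k)$.
\end{proposition}
\begin{proof}
Let $b=\max(h,|s_0|)+m$. We claim that $i+j\leq b$ whenever some $r^k$ has letter
$j$ at position $i$. This holds for $r^0$, and existing letters never increase. A
letter created at position $i+1$ is either $m$, with $i+1\leq h$, or $j-1$, where
$j$ was the letter at position $i$. This proves the claim.

The words $r^k$ therefore have length at most $b+1$ and range over a finite set.
Each update strictly decreases the word in the lexicographic order in which proper
prefixes are smaller. So the sequence is finite.\qed
\end{proof}

\begin{proposition}[From certificates to fixed points]\label{prop:certsound}
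If $I$ is a $\K$-certificate for $(A,B)$, then
$\full(I)_\rho\subseteq\mu_\K(A_\rho,B_\rho)$ for every $\rho$.
\end{proposition}
\begin{proof}
Let $W=\mu_\K(A_\rho,B_\rho)$. Suppose that $(\rho,s,r)\in I$ and $s\notin W$. Then
$s\notin B_\rho$, so $s\in A_\rho$, and hence $s\notin\pre_\K(W)$. In the
existential case, all successors of $s$ are outside $W$, and one of them is in $I$
with the updated fuel. In the universal case, all successors are in $I$ with the
updated fuel, and one of them is outside $W$. In either case the argument can be
repeated forever, contrary to Proposition~\ref{prop:fuel}.\qed
\end{proof}

\begin{proposition}[From fixed points to certificates]\label{prop:key}
Let $A,B$ be assertions over $V,x$ with at most $N$ states each, and put
\[
m=|Q|\cdot2^{|Q|}\cdot(|\Gamma|+1)\cdot N^{2|Q|}.
\]
There is a $\K$-certificate $I$ for $(A,B)$, with fuel bound $m$, such that
$\full(I)_\rho=\mu_\K(A_\rho,B_\rho)$ for every $\rho$. It has at most
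$2^{2^{O(m^2)}}$ states, and $O(m)$ states if $V=\emptyset$. It is computable in
time polynomial in the respective bound and the sizes of $A$, $B$ and $\M$.
\end{proposition}
\begin{proof}
We first define the triples of $I$ for a given $\rho$, and construct the automaton
at the end. Let $h=h(\rho)$, let $c_0\cdots c_h$ be the code of $\rho$, and let
$c_i$ be the blank column $\Box$ for $i>h$.

\emph{Types.} The type $\tau(w)$ of a stack $w=\gamma_1\cdots\gamma_k$ records its
top letter, or $\varepsilon$ if $k=0$. It also records, for each $q\in Q$, the
states reached by $A$ and $B$ on
\[
(c_0,q)(c_1,\gamma_1)\cdots(c_k,\gamma_k).
\]
Types lie in a set $\mathcal T$, independent of $\rho$, of size at most
$(|\Gamma|+1)N^{2|Q|}$. The type $\tau(\varepsilon)$ depends only on $c_0$.
Moreover, $\tau(w\gamma)=\tau(w)\cdot(c_{k+1},\gamma)$, where the dot applies the
transition functions of $A$ and $B$ and records $\gamma$ as the top letter.

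Let $e_i$ be the pair of sets of states from which $A$ and $B$, respectively, accept
$(c_{i+1},\Box)\cdots(c_h,\Box)$. For $i\geq h$, this is the pair $e_\infty$ of sets
of accepting states. For $i<h$, it is determined by $c_{i+1}$ and $e_{i+1}$. Let
$A(e,\tau)$ be the set of $q$ whose $A$-state in $\tau$ belongs to the first
component of $e$. Define $B(e,\tau)$ likewise with the second component. Then
\[
(q,w)\in A_\rho\iff q\in A(e_{|w|},\tau(w)),
\]
and similarly for $B$.

\emph{Tables.} A table is a function $\mathcal T\times2^Q\to2^Q$ that is monotone in
its second argument. That argument stands for the control states in which it is
acceptable to arrive by popping the current top letter. Tables are ordered by
pointwise inclusion. A strictly increasing chain of tables has at most $m$ steps.

For tables $Y,Z$, define $\Phi(e,c,Y,Z)$ as follows. Its value at $(\tau,R)$
consists of $B(e,\tau)$ and of those $q\in A(e,\tau)$ for which some instruction (in
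the existential case) or every instruction (in the universal case) of the form
$(q,g,q',op)$ is \emph{good}. Here $g$ is the top recorded in $\tau$, and good means
\[
\begin{array}{ll}
q'\in R&\text{if }op=\cs{pop},\\
q'\in Y(\tau,R)&\text{if }op=\cs{stay},\\
q'\in Z\bigl(\tau\cdot(c,\gamma),\,Y(\tau,R)\bigr)\qquad&\text{if }op=\cs{push}_\gamma.
\end{array}
\]
The result is a table, and it is monotone in $Y$ and $Z$.

Let $X_\infty^0$ be the empty table and put
$X_\infty^{j+1}=\Phi(e_\infty,\Box,X_\infty^j,X_\infty^j)$. These tables do not
depend on $\rho$. Put $X_i^j=X_\infty^j$ for $i\geq h$. For $i=h-1,\dots,0$ in turn,
let $X_i^0$ be empty and put $X_i^{j+1}=\Phi(e_i,c_{i+1},X_i^j,X_{i+1}^m)$. Thus,
for all $i$ and $j$,
\begin{equation}\label{eq:table}
X_i^{j+1}=\Phi(e_i,c_{i+1},X_i^j,X_{i+1}^{j^*}),\qquad
j^*=\begin{cases}m&\text{if }i<h,\\ j&\text{if }i\geq h.\end{cases}
\end{equation}
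For each $i$, the sequence $(X_i^j)_j$ iterates one monotone map from the empty
table. Hence
\begin{equation}\label{eq:stable}
X_i^{m+1}=X_i^m.
\end{equation}

\emph{The set $I$.} For $w=\gamma_1\cdots\gamma_k$ and a fuel word
$r=r_0\cdots r_k$, put $R_{-1}=\emptyset$ and
\[
R_i=X_i^{r_i}\bigl(\tau(\gamma_1\cdots\gamma_i),R_{i-1}\bigr)\qquad(0\leq i\leq k).
\]
Let $(\rho,(q,w),r)\in I$ if and only if $q\in R_k$.

Let $0\leq j\leq m$, and expand $X_k^{j+1}(\tau(w),R_{k-1})$ by \eqref{eq:table}.
Comparing the three clauses for good instructions with the definition of $I$ gives
the following.
\begin{quote}
$(*)$ An instruction that leads from $(q,w)$ to $s'$ is good in this expansion if
and only if $(\rho,s',r')\in I$. Here $r'$ is $r_0\cdots r_{k-1}$ for a pop,
$r_0\cdots r_{k-1}\,j$ for a stay, and $r_0\cdots r_{k-1}\,j\,j^*$ for a push.
\end{quote}

\emph{$I$ meets the conditions on certificates.} Let $s=(q,w)$, with
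$(\rho,s,r)\in I$ and $s\notin B_\rho$. Since $X_k^0$ is empty, $r_k=j+1$ for some
$j\geq0$. By \eqref{eq:table}, we have $s\in A_\rho$, and some or every applicable
instruction is good, according to $\K$. The word $r'$ in $(*)$ is precisely
$\upd_h(s,s',r)$. This is the condition of Definition~\ref{def:cert}.

\emph{$I$ is exact.} Let $F=\full(I)_\rho$, and suppose that $s=(q,w)$ belongs to
$B_\rho\cup(A_\rho\cap\pre_\K(F))$. Apply $(*)$ with $r=m^{k+1}$ and $j=m$. In all
three cases $r'=m^{|s'|+1}$, so an instruction is good exactly when its result lies
in $F$. Hence $q\in X_k^{m+1}(\tau(w),R_{k-1})$. By \eqref{eq:stable}, this set is
$R_k$, so $s\in F$. We have shown that
$B_\rho\cup(A_\rho\cap\pre_\K(F))\subseteq F$, and therefore
$\mu_\K(A_\rho,B_\rho)\subseteq F$. The converse inclusion is
Proposition~\ref{prop:certsound}, whose proof does not use regularity of $I$.

\emph{$I$ is regular.} Put $\lambda_i=(e_i,X_i^0,\dots,X_i^m)$. These tuples range
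over a set of size at most $2^{2N+m(m+1)}$. For $i\geq h$, they equal a fixed tuple
$\lambda_\infty$. For $i<h$, we have $\lambda_i=f(c_{i+1},\lambda_{i+1})$, where the
function $f$ does not depend on $i$ or $\rho$.

A nondeterministic automaton guesses $\lambda_i$ on reading column $i$. On column
$i+1$, it checks that $\lambda_i=f(c_{i+1},\lambda_{i+1})$ if $c_{i+1}$ is not
blank, and that $\lambda_i=\lambda_{i+1}=\lambda_\infty$ otherwise. It requires its
last guess to be $\lambda_\infty$. By backward induction, exactly the correct
sequence of guesses passes these tests. Meanwhile, it stores $q$ and computes the
current type and the current set $R_i$ until the track of $x$ ends. It accepts if the
tests succeed and $q\in R_k$.

This automaton recognizes $I$ and has $2^{O(m^2)}$ states. The subset construction
gives the first bound. If $V=\emptyset$, then $h=0$ and every $\lambda_i$ is
$\lambda_\infty$. Nothing is guessed, and storing $q$, the type and $R_i$ takes
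$O(m)$ states. The time bound follows because $\lambda_\infty$ and each value of $f$
are computed by $m$ applications of $\Phi$.\qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $L\vdash_V\phi$ is provable, then $L\subseteq\sem\phi$.
\end{theorem}
\begin{proof}
We use induction on the proof.
\begin{itemize}
\item The literal rule and the rules for $\wedge$ and $\vee$ are immediate.
\item For the next rule, use $A\subseteq\sem\phi$ and monotonicity of $\pre_\K$.
\item For the merge rule, the induction hypothesis and the side condition give
$B_\rho\subseteq\sem{\phi_2}_\rho\cap(\sem{\phi_1}_\rho\cup\pre_\K(B_\rho))$. Thus
$B_\rho\subseteq\nu_\K(\sem{\phi_1}_\rho,\sem{\phi_2}_\rho)$, and $B_\rho$ contains
$\rho(t)$ for $\rho\in L$.
\item For the fuel rule and $\rho\in L$, Proposition~\ref{prop:certsound} and the
induction hypothesis give
$\rho(t)\in\mu_\K(A_\rho,B_\rho)\subseteq
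\mu_\K(\sem{\phi_1}_\rho,\sem{\phi_2}_\rho)$.\qed
\end{itemize}
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
For every formula $\phi$ with free variables in $V$, an assertion for $\sem\phi$ can
be computed. Moreover, $L\vdash_V\phi$ is provable for every assertion
$L\subseteq\sem\phi$.
\end{theorem}
\begin{proof}
We prove both claims by induction on the size of $\phi$. In each case, the premises
of the rule are provable by the induction hypothesis.
\begin{itemize}
\item For a literal, the assertion was described in Section~\ref{sec:calculus}, and
the literal rule applies.
\item For $\phi_1\wedge\phi_2$ and $\phi_1\vee\phi_2$, take a product automaton.
Apply the corresponding rule, with $L_i=\sem{\phi_i}$ in the second case.
\item For $\K X_x(\phi_1)(t)$, let $A=\sem{\phi_1}$. The set $\sem\phi$ is a Boolean
combination of $O(|\Delta|)$ sets obtained by \eqref{eq:ops} from $A$ and from the
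assertion that accepts everything. Apply the next rule.
\item For $\K U_x(\phi_1,\phi_2)(t)$, let $A=\sem{\phi_1}$ and $B=\sem{\phi_2}$, and
take $I$ from Proposition~\ref{prop:key}. Then
$\sem\phi=\{\rho\mid\rho(t)\in\full(I)_\rho\}$, which has an assertion by
\eqref{eq:ops}. Apply the fuel rule.
\item For $\K R_x(\phi_1,\phi_2)(t)$, apply Proposition~\ref{prop:key} with the
quantifier $\overline\K$ to the complements of $\sem{\phi_1}$ and $\sem{\phi_2}$.
Let $B$ be the complement of the resulting $\full(I)$, and let $A=\sem{\phi_1}$. By
\eqref{eq:dual}, $B_\rho=\nu_\K(\sem{\phi_1}_\rho,\sem{\phi_2}_\rho)$. So
$B\subseteq\sem{\phi_2}$ and $B_\rho\subseteq A_\rho\cup\pre_\K(B_\rho)$. Also
$\sem\phi=\{\rho\mid\rho(t)\in B_\rho\}$, which has an assertion by \eqref{eq:ops}.
Apply the merge rule.\qed
\end{itemize}
\end{proof}

\section{Proof of the lower bound}\label{app:hard}

We construct formulae that measure ever longer distances, in the manner of Stockmeyer
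\cite{Sto}. One modality evaluates a game, and a game on words of length $\ell$ can
measure a duration doubly exponential in $\ell$.

\subsection{Evaluating a game with one modality}

Fix an alphabet $\Sigma=\{1,\dots,\sigma\}$, and let
$\Gamma=\Sigma\times(\Sigma\cup\{\diamond\})$. We use the pushdown system with
control states $\cs{call}$, $\cs{won}$, $\cs{ex}$, $\cs{ex}'$, $\cs{ret}$, and
$\cs{all}_a$, $\cs{back}_a$ for $a\in\Sigma$. It has the following steps.
\begin{itemize}
\item Without changing the stack, it may idle in any control state. It may also go
from $\cs{call}$ to $\cs{won}$, $\cs{ex}$ or $\cs{all}_1$; from $\cs{back}_a$ to
$\cs{ex}'$; from $\cs{back}_a$ to $\cs{all}_{a+1}$ if $a<\sigma$; and from
$\cs{won}$, $\cs{ex}'$ or $\cs{back}_\sigma$ to $\cs{ret}$.
\item From $\cs{ex}$ it may push any letter, and from $\cs{all}_a$ any letter with
first component $a$. It then enters $\cs{call}$.
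\item From $\cs{ret}$ it may pop a letter with first component $a$ and enter
$\cs{back}_a$.
\end{itemize}

An \emph{$\ell$-probe} is a family of formulae $(\beta_a(x))_{a\in\Sigma}$ with the
following property: $\beta_a$ holds at $(q,w)$ exactly when $|w|>\ell$ and the letter
of $w$ at position $|w|-\ell$ has first component $a$. Put
$\beta_\diamond=\bigwedge_{a\in\Sigma}\neg\beta_a$. For $u=a_1\cdots a_k\in\Sigma^*$,
let
\[
\widehat u=(a_1,a_{1-\ell})\cdots(a_k,a_{k-\ell})\in\Gamma^*,
\qquad\text{where }a_i=\diamond\text{ for }i\leq0.
\]

Let $\mathit{Turn}\subseteq\Gamma^*$ be regular, let
$\mathit{Win}\subseteq\Gamma^*\times\Gamma^*$ be synchronous, and let
$w\in\Gamma^*$. In the \emph{word game for $w$}, Verifier and Refuter extend a word
$u\in\Sigma^*$ one letter at a time, starting from $\varepsilon$. Refuter chooses
the next letter if $\widehat u\in\mathit{Turn}$, and Verifier chooses it otherwise.
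Verifier wins if $(w,\widehat u)\in\mathit{Win}$ at some moment, and loses
otherwise.

\begin{proposition}[Word games]\label{prop:game}
From an $\ell$-probe of depth $e$ and DFAs for $\mathit{Turn}$ and $\mathit{Win}$,
one constructs in polynomial time a formula $\chi(x)$ of depth $e+1$ that holds at
$(q,w)$ exactly when Verifier wins the word game for $w$. Its new predicates have
arity at most two.
\end{proposition}
\begin{proof}
Let $\mathit{Safe}(x,y)$ be the conjunction of three conditions.
\begin{enumerate}
\item If the control of $y$ is $\cs{won}$, the stacks of $x$ and $y$ form a pair in
$\mathit{Win}$.
\item If the control of $y$ is $\cs{ex}$ or $\cs{ex}'$, its stack is not in
$\mathit{Turn}$.
\item For each $o\in\Sigma\cup\{\diamond\}$, if $y$ has a top letter with second
component $o$, then $\beta_o(y)$ holds.
\end{enumerate}
Put
\[
\chi(x)=EU_y\bigl(\mathit{Safe}(x,y),\ y=(\cs{ret},\varepsilon)\bigr)
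((\cs{call},\varepsilon)).
\]
On a path that starts with the empty stack, the third condition holds throughout
exactly when all stacks have the form $\widehat u$.

The words from which Verifier wins form the least set $\mathcal W$ that contains $u$
in each of three cases: $(w,\widehat u)\in\mathit{Win}$; $ua\in\mathcal W$ for all
$a$; or $\widehat u\notin\mathit{Turn}$ and $ua\in\mathcal W$ for some $a$. We claim
that $u\in\mathcal W$ exactly when a safe path leads from $(\cs{call},\widehat u)$
to $(\cs{ret},\widehat u)$ without going below height $|u|$.

For the forward direction, use induction on the definition of $\mathcal W$. In the
first case, pass through $\cs{won}$. In the second, pass through
$\cs{all}_1,\dots,\cs{all}_\sigma$, inserting the paths for the words $ua$. In the
third, pass through $\cs{ex}$, the path for $ua$, and $\cs{ex}'$.

For the converse, use induction on the length of the path. If it visits
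$(\cs{won},\widehat u)$, then $u\in\mathcal W$. Otherwise it pushes onto
$\widehat u$ at least once. Each such push starts a shorter path of the same kind
for some $ua$, so $ua\in\mathcal W$, and the matching pop leads to $\cs{back}_a$. If
$\widehat u\notin\mathit{Turn}$, one such $a$ suffices. If
$\widehat u\in\mathit{Turn}$, then $\cs{ex}$ and $\cs{ex}'$ are unsafe at
$\widehat u$. The path must then pass through $\cs{all}_1,\dots,\cs{all}_\sigma$ at
that stack, so all the words $ua$ lie in $\mathcal W$.

The case $u=\varepsilon$ proves the proposition.\qed
\end{proof}

\subsection{Arenas and a long counter}

An \emph{arena} consists of an alphabet $\Theta$, a subset $\Theta_R$, a letter
$\iota\in\Theta$, and a DFA over $\Theta\times\Theta$ that defines a move relation
$\rhd$ on words of equal length. At \emph{width} $\ell$, its positions are the words
of $\Theta^\ell$, and play starts at $\iota^\ell$. A position belongs to Refuter if
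its last letter is in $\Theta_R$, and to Verifier otherwise.

The \emph{counter arena} is defined as follows, with $N=2^\ell$. Besides
$\iota^\ell$, it uses positions $[j,b]$ and $[j,b,c]$, where $0\leq j,c<N$ and
$b\in\{0,1\}$. The numbers $j$ and $c$ are written on parallel tracks with $\ell$
binary digits. The kind of the position and the bit $b$ are repeated in every
letter. Verifier owns the positions $[j,b]$, and Refuter owns $\iota^\ell$ and the
positions $[j,b,c]$. The moves are:
\begin{itemize}
\item from $\iota^\ell$ to any $[j,1]$;
\item from $[j,b]$ to $[j,b,c]$, provided that $b=0$ if $j<c$, and $b=1$ if $j=c$;
\item from $[j,b,c]$ to $[c,0]$, to any $[i,1]$ with $i<c$, and, if $j>c$, to
$[j,b]$.
\end{itemize}
These moves only compare and copy binary numbers, so one DFA defines them at all
widths. Refuter has a move at each of his reachable positions.

Call the positions $[j,0]$ \emph{final}; they can be recognized from their last
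letter. A position is \emph{$0$-good} if it is final. It is \emph{$(t+1)$-good} if
it belongs to Verifier and some successor is $t$-good, or if it belongs to Refuter
and all successors are $t$-good. The game runs a binary counter backwards one bit at
a time, as in the reversal construction for alternating automata \cite{CKS,Leiss}.

\begin{proposition}[Counting]\label{prop:count}
In the counter arena, $\iota^\ell$ is $t$-good if and only if $t=2^{N+1}-1$.
\end{proposition}
\begin{proof}
Positions $[j,b]$ and $[j,b,c]$ alternate, and the latter are not final and always
have a successor. So $[j,b]$ is never $t$-good for odd $t$. We show by induction on
$k$ that $[j,b]$ is $2k$-good exactly when $k<2^N$ and bit $j$ of $k$ is $b$. For
$k=0$, this is the definition of final positions.

The position $[j,b]$ is $(2k+2)$-good exactly when there is a permitted $c$ such
that the following positions are $2k$-good: $[c,0]$, all $[i,1]$ with $i<c$, and
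$[j,b]$ if $j>c$. By induction, the first two requirements say that $k<2^N$ and that
$c$ is the index of the lowest zero bit of $k$. They can be met with $c<N$ exactly
when $k+1<2^N$. In that case, the bits of $k+1$ are $0$ below $c$, $1$ at $c$, and
those of $k$ above $c$. So the restriction on Verifier's move and the third
requirement together say that bit $j$ of $k+1$ is $b$.

Finally, $\iota^\ell$ is $t$-good exactly when $t=2k+1$, where $k<2^N$ and all $N$
bits of $k$ are $1$.\qed
\end{proof}

We now play an arena inside a word game. Assume that $\Sigma$ contains two letters
$\circ$ and $\#$ and the set $\Theta\times\{0,1\}$. Call $\#$ and the letters of
$\Theta\times\{1\}$ \emph{end letters}. The intended plays have the form
\[
\circ^{\,i-1}\,\#\,f_0\,f_1\,f_2\cdots,\qquad
\iota^\ell=f_0\rhd f_1\rhd f_2\rhd\cdots,
\]
where the last letter of each position carries the flag $1$ and the other letters
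carry $0$. A letter is a \emph{fault} if it breaks one of these rules.
\begin{enumerate}
\item Letters before the first $\#$ are $\circ$, and letters after it lie in
$\Theta\times\{0,1\}$.
\item A letter after $\#$ has flag $1$ exactly when there is an end letter $\ell$
places earlier. This divides the letters after $\#$ into blocks $f_0,f_1,\dots$ of
length $\ell$.
\item Apart from flags, all letters of $f_0$ are $\iota$.
\item If the letter completes $f_{t+1}$, then $f_t\rhd f_{t+1}$.
\end{enumerate}
Let $\mathit{Turn}$ hold when the most recent end letter exists and lies in
$\Theta_R\times\{1\}$. Until a fault occurs, Verifier therefore writes everything up
to the end of $f_0$, and the owner of $f_t$ writes $f_{t+1}$. A player can complete
that block without a fault exactly by making a move of the arena.

Up to the first fault, $\widehat u$ displays $f_t$ alongside $f_{t+1}$. So a DFA
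reading $\widehat u$ can detect the first fault and the player who made it. This DFA
is independent of $\ell$, and its size is polynomial in that of the arena. Let
$\mathit{Foul}$ be the regular condition that a fault has occurred and that the first
one was Refuter's.

\begin{proposition}[Two exponentials per modality]\label{prop:step}
Let $\Sigma$ contain the letters needed for the counter arena. From an $\ell$-probe
of depth $e$, one constructs in polynomial time an $\ell'$-probe of depth $e+1$,
where $\ell'=\ell\cdot2^{2^\ell+1}$. Its new predicates have arity at most two.
\end{proposition}
\begin{proof}
Use the counter arena. For $a\in\Sigma$, let $(w,\widehat u)\in\mathit{Win}_a$ when
both of the following hold.
\begin{itemize}
\item The word $u$ has a first $\#$ at a position $i\leq|w|$, and the letter of $w$
at position $i$ has first component $a$.
\item Either $\widehat u\in\mathit{Foul}$, or $u$ has no fault, $|u|=|w|$, and the
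last letter of $u$ completes a final position.
\end{itemize}
A synchronous DFA independent of $\ell$ checks this. We claim that Verifier wins for
$w$ exactly when there are $i\geq1$ and $t\geq0$ such that the letter of $w$ at
position $i$ has first component $a$, $|w|-i=(t+1)\ell$, and $\iota^\ell$ is
$t$-good.

If so, she places $\#$ at position $i$, writes $f_0$, and keeps $f_k$ $(t-k)$-good.
Either Refuter makes the first fault, or the final position $f_t$ is completed at
length $|w|$. In both cases she wins.

Suppose that there are no such $i$ and $t$. Refuter always has a move, so he can
avoid making the first fault. Verifier loses if she makes it, or if she never writes
$\#$. Suppose that she writes $\#$ at position $i$. If $w$ has no suitable letter
there, or if $|w|-i$ is not a positive multiple of $\ell$, any legal moves win for
Refuter. Otherwise $|w|-i=(t+1)\ell$ and $\iota^\ell$ is not $t$-good. He then
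ensures that $f_k$ is not $(t-k)$-good, so $f_t$ is not final. This proves the claim.

By Proposition~\ref{prop:count}, the condition on $i$ and $t$ forces
$|w|-i=2^{N+1}\ell=\ell'$, and it is met at that distance. The formulae given by
Proposition~\ref{prop:game}, for $a\in\Sigma$, therefore form an
$\ell'$-probe.\qed
\end{proof}

\subsection{The reduction}

\begin{proof}[of hardness in Theorem~\ref{thm:hard}]
Fix a language in $(2d-1)$-\EXP. Alternating space $s(n)\geq\log n$ equals
deterministic time $2^{O(s(n))}$ \cite{CKS}. So the language is accepted by a
one-tape alternating machine in space $\exp_{2d-2}(p(|z|))$ on input $z$, for some
polynomial $p$. Put $\ell_0=p(|z|)+|z|+2$.

Define the \emph{machine arena} as follows. A configuration is a word whose letters
carry a tape symbol, a head flag and the current machine state. The start position
belongs to Verifier, and its only move leads to the initial configuration on $z$,
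padded with blanks. The other moves are the steps of the machine. Refuter owns
universal and accepting configurations, Verifier owns the others, and halting
configurations have no moves. The alphabet is independent of $z$, and the DFA for
moves is computable in time polynomial in $|z|$. At any width of at least
$\exp_{2d-2}(\ell_0)$, the machine accepts $z$ exactly when Verifier can force play
into a position where Refuter has no move.

Choose $\Sigma$, independently of $z$, to contain the letters needed for both
arenas. For $0\leq k<\ell_0$ and $a\in\Sigma$, let the unary predicate $P_{k,a}$
hold at $(q,w)$ under the following conditions: $|w|\equiv k\pmod{\ell_0}$; at least
two positions of $w$ are congruent to $k$; and the letter at the last but one of
these has first component $a$. This predicate has a DFA with $O(\ell_0)$ states. The
formulae
\[
\beta_a(x)=\bigvee_{0\leq k<\ell_0}P_{k,a}(x)
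\]
form an $\ell_0$-probe of depth $0$.

Apply Proposition~\ref{prop:step} $d-1$ times. Since $d$ is fixed, this takes
polynomial time. It gives an $\ell$-probe of depth $d-1$ with
$\ell\geq\exp_{2d-2}(\ell_0)$.

Now apply Proposition~\ref{prop:game} to the machine arena, with $\mathit{Foul}$ as
the winning condition. This condition does not involve $w$, so it is a unary
predicate of $y$, and we obtain a closed formula of depth $d$. If the machine
accepts, Verifier follows her strategy in the arena. Refuter must then make the first
fault, at the latest while writing the block after a position where he has no move.
If the machine does not accept, Refuter has a strategy that avoids such positions. By
following it, he never makes the first fault. The formula is therefore valid exactly
when the machine accepts $z$. All its predicates have arity at most two.\qed
\end{proof}

\end{document}
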